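# On conditional label dependence and the rate of Hamming loss minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The risk minimizer of the Hamming loss depends only on the marginal label probabilities, so conditional label dependence is commonly considered unimportant for this loss. We determine how far this view extends to learning from n examples. We assume that m labels are coupled by one global copula known to the learner, that their conditional probabilities lie in [a, 1−a], and that their Bayes classifiers are linear in d features. No smoothness or margin condition is imposed, and m and a > 0 are fixed. Binary relevance then has minimax regret of order (d/n)^{1/2} for every copula. With two labels, no learner does better. With m ≥ 3 and a > 1/m, the most favorable copula gives the rate d/n. With m ≥ 7 and a < 1/m, it gives the rate (d/n)^{2/3}, up to a logarithmic factor. The lower bounds hold uniformly over all copulas, and the upper bounds extend to all VC classes. The exponent 2/3 is attained by copulas built from self-orthogonal codes. For seven labels, small a and large d, the advantage over binary relevance persists when the labels are marginally independent and, given the instance, pairwise independent.

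**Keywords** Multi-label classification · Label dependence · Hamming loss · Copulas · Minimax rates

## 1 Introduction

A training example in multi-label classification (MLC) reports several binary labels for one instance. Binary relevance (BR) learns each label from its own observations and discards the others. Much of the research on MLC concerns what is lost by doing so.

Dembczyński et al. (2012) organized this question around two notions, marginal and conditional label dependence. They observed that the Hamming loss is minimized by the marginal modes, so that its minimization does not in principle require a model of conditional dependence. While leaving room for joint modeling, they associated gains in Hamming loss with marginal dependence. They also recalled that joint and separate least squares coincide in multivariate regression. For estimating the joint distribution, they proposed fitting the marginals label by label and a copula afterwards.

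The argument about risk minimizers concerns a known distribution. It leaves open whether conditional dependence helps in *learning* the marginal modes, and by how much. We study this question in the global copula model and find that the dependence can change the exponent of the learning rate, even with a fixed number of labels.

Suppose that the copula is known, the conditional label probabilities lie in [a, 1−a], and the Bayes classifiers are linear. Then the best exponent offered by any copula is as follows.

- It is 1/2, the exponent of BR, for one or two labels.
- It is 1 for m ≥ 3 labels if a > 1/m.
- It is 2/3 for m ≥ 7 labels if 0 < a < 1/m.

We do not determine the exponent for 3 ≤ m ≤ 6 with a < 1/m, or at the boundary a = 1/m for m ≥ 4.

Section 2 introduces the model, and Sect. 3 states the main result. Section 4 gives the lower bounds. Section 5 constructs copulas and learners that attain them, and discusses related approaches. The longer proofs are collected in the Appendix.

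## 2 Multi-label classification with a global copula

We encode labels by ±1 and write θ_i(x) = E[Y_i | X = x]. For convenience, copulas are rescaled to [−1,1]^m. Thus, a *copula* C is the law of a random vector U whose components are uniform on [−1,1].

**Definition 1** Let 0 < a < 1/2, let b = 1 − 2a, and let 𝓗 be a class of binary classifiers. The model 𝒫(C, a, 𝓗) consists of all distributions of (X, Y) such that:

1. Y_i = +1 if and only if U_i ≤ θ_i(X), where U ∼ C is independent of X.
2. |θ_i(x)| ≤ b for all i and x. Equivalently, P(Y_i = +1 | x) ∈ [a, 1−a].
3. For each i, there is h_i^* ∈ 𝓗 with h_i^*(x)θ_i(x) ≥ 0 for all x.

The law of X is arbitrary. The functions θ_i need not be continuous or related to each other, and they may be arbitrarily close to zero. We exclude a = 0 because all labels but one could then be constant, leaving an ordinary binary problem.

The Hamming regret of a classifier h = (h_1, …, h_m) is

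$$r(h)=\frac1m\sum_{i=1}^m r_i(h_i),\qquad r_i(h_i)=\mathbb E\big[\,|\theta_i(X)|\,[\![h_i(X)\ne h_i^*(X)]\!]\,\big].$$

For learners ĥ that know C, a and 𝓗 and receive n independent examples, the minimax regret is

$$R_n(C,a,\mathcal H)=\inf_{\hat h}\ \sup_{P\in\mathcal P(C,a,\mathcal H)}\mathbb E\,r(\hat h).$$

Learners may be randomized and may predict outside 𝓗. We do not restrict their running time, and we adopt the usual measurability conventions for VC classes. The class of affine linear classifiers on ℝ^d is denoted by 𝓗_d and has VC dimension d + 1.

For a vector θ ∈ [−b,b]^m, let Q_θ be the law of Y obtained by thresholding U at θ, and let E_θ be the corresponding expectation. For σ ∈ {±1}^m, define the closed orthant

$$O_\sigma=\{\theta\in[-b,b]^m:\ \sigma_j\theta_j\ge0\text{ for all }j\}.$$

Both of our constructions have the form U_j = −Z_jV_j. Here the vectors Z and V are independent, each Z_j is a fair sign, and each V_j is uniform on (0,1). For such a copula, almost surely,

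$$Y_j=\begin{cases}\operatorname{sign}\theta_j,&\text{if }V_j<|\theta_j|,\\ Z_j,&\text{otherwise.}\end{cases}\tag{1}$$

In other words, Y is a noise vector in which some entries have been overwritten by the Bayes prediction.

*Example 1* Let m = 3, a = 1/3 and Z_1 = Z_2 = Z_3. Choose one index uniformly at random and draw its V_j uniformly from (0,1/3). Draw the other two uniformly from (1/3,1). At most one label can be overwritten. Hence, a label that disagrees with the other two must equal the Bayes prediction. For label i, this happens with probability |θ_i(x)|/2, which is proportional to the regret of a wrong prediction at x. BR cannot recognize these examples.

## 3 Three rates for the Hamming loss

Let

$$R_n^*=\inf_C R_n(C,a,\mathcal H_d)$$

be the minimax regret under the most favorable copula. The copula in this infimum may depend on n and d.

**Theorem 1** *Fix m and a ∈ (0,1/2). There are constants c, c′ > 0, depending only on m and a, such that the following holds for all n ≥ d ≥ 2.*

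1. *If m ≤ 2, then*
$$c\,(d/n)^{1/2}\le R_n^*\le c'\,(d/n)^{1/2}.$$
2. *If m ≥ 3 and a > 1/m, then*
$$c\,d/n\le R_n^*\le c'\,d/n.$$
3. *If m ≥ 7 and a < 1/m, then*
$$c\,(d/n)^{2/3}\le R_n^*\le c'\Big(\frac{d\log(en/d)}{n}\Big)^{2/3}.$$

*The upper bounds are attained by copulas that do not depend on n or d.*

*Proof* The lower bounds are Theorem 2. The first upper bound is the standard guarantee for empirical risk minimization in a VC class (Boucheron et al. 2005, Sect. 3), applied to each label. The other two are Theorem 3 and Corollary 1. □

The threshold 1/m has a simple interpretation. If |U_j| > b, then Y_j does not depend on θ_j. The expected number of such labels is 2am. Example 1 works because two of them are always present, and this cannot be arranged when a < 1/m.

## 4 Limits on exploiting conditional dependence

### 4.1 Lower bounds for all copulas

Write D²(P,Q) = Σ_y (√P(y) − √Q(y))² for the squared Hellinger distance. We use the following standard facts (Tsybakov 2009, Sect. 2.4): D is a metric, total variation is at most D, D² is at most the ℓ_1 distance and at most the χ² divergence, and D²(P^n,Q^n) ≤ nD²(P,Q).

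For a finitely supported distribution Λ on [−b,b]^m, let Q_Λ be the mixture of the Q_θ with θ ∼ Λ. The next lemma reduces our task to finding two mixtures that are hard to distinguish. Its proof is in the Appendix.

**Lemma 1** *Let d ≥ 2 and k = ⌊d/2⌋, and let L ≥ 2 be an integer. Suppose that Λ and Λ′ are supported in orthants O_σ and O_τ with σ_i ≠ τ_i, and that*

$$\mathbb E_\Lambda|\theta_i|\ge u,\qquad \mathbb E_{\Lambda'}|\theta_i|\ge(L-1)u,\qquad D^2(Q_\Lambda,Q_{\Lambda'})\le\frac{kL}{8n}.\tag{2}$$

*Then R_n(C, a, 𝓗_d) ≥ u/(4m).*

The case L = 2 is the familiar argument of Assouad. For the exponent 2/3, we let L grow and hide one region with a strong signal among many regions with a weak signal of the opposite sign.

**Theorem 2** *Let n ≥ d ≥ 2 and k = ⌊d/2⌋. For every copula C, the regret R_n = R_n(C, a, 𝓗_d) satisfies the following bounds.*

1. *For all m and a, R_n ≥ bk/(32mn).*
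2. *If a < 1/m, then, with q = (1 − am)/(m4^m),*
$$R_n\ge\frac{b}{16m}\Big(\frac{qk}{48n}\Big)^{2/3}.$$
3. *If m ≤ 2, then R_n ≥ 2^{−11} b^{5/2} (k/n)^{1/2}.*

*Proof* (1) Let w = k/(8n). Let Λ and Λ′ put mass 1 − w on 0, and mass w on (b,0,…,0) and (−b,0,…,0), respectively. Then D² ≤ 2w, so Lemma 1 applies with L = 2 and u = wb.

(2) Let Z be the label vector obtained by thresholding U at 0. The number of indices j with |U_j| ≥ b has mean 2am. By Markov's inequality, it is at most one with probability at least 1 − am. Therefore, for some i and some z ∈ {±1}^m, the event

$$E=\{Z=z\text{ and }|U_j|<b\text{ for all }j\ne i\}$$

has probability at least (1 − am)/(m2^m).

Define three distributions Λ_0, Λ_1 and Λ_2. In each of them, the θ_j with j ≠ i are independent and uniform on {0, −bz_j}. The value of θ_i is 0, −bz_i and bz_i, respectively.

On E, the choice θ_j = 0 gives Y_j = z_j, and the choice θ_j = −bz_j gives Y_j = −z_j. Consequently,

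$$Q_{\Lambda_0}(y)\ge q\quad\text{whenever }y_i=z_i.$$

Moving θ_i from 0 to bz_i can change Y_i only to z_i. Hence Q_{Λ_2}(y) ≤ Q_{Λ_0}(y) whenever y_i ≠ z_i. Together, these inequalities give Q_{Λ_2} ≤ Q_{Λ_0}/q, and thus χ²(Q_{Λ_2} ‖ Q_{Λ_0}) ≤ 1/q.

Now put

$$\Lambda=(1-L^{-2})\Lambda_0+L^{-2}\Lambda_1,\qquad \Lambda'=(1-L^{-1})\Lambda_0+L^{-1}\Lambda_2.$$

These distributions are supported in two orthants that differ in coordinate i. They satisfy the first two conditions of (2) with u = b/L². The ℓ_1 bound and the χ² bound give, respectively,

$$D^2(Q_\Lambda,Q_{\Lambda_0})\le\frac{2}{L^2},\qquad D^2(Q_{\Lambda'},Q_{\Lambda_0})\le\frac{1}{qL^2}.$$

It follows that D²(Q_Λ,Q_{Λ′}) ≤ 6/(qL²). The last condition of (2) therefore holds for L = ⌈(48n/(qk))^{1/3}⌉. Since 2 ≤ L ≤ 2(48n/(qk))^{1/3}, Lemma 1 yields the claim.

(3) For m = 1, take point masses at ±w with w = b(k/(8n))^{1/2}. Then D² ≤ 2w², and Lemma 1 with L = 2 gives R_n ≥ w/4.

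Let m = 2. Since Q_0 has uniform marginals, Q_0(+,+) = Q_0(−,−) and Q_0(+,−) = Q_0(−,+). Denote the latter value by ρ. After exchanging the two values of the second label if necessary, we have Q_0(+,+) ≥ 1/4.

Let A^+ be the average of Q_{(b,0)} and Q_{(0,b)}, and let A^− be the average of Q_{(−b,0)} and Q_{(0,−b)}. Under A^±, the two labels have the same marginal. The outcomes (+,−) and (−,+) therefore have the same probability ρ^±. In each of the four averaged distributions, the marginal probabilities differ by b/2. Hence b/4 ≤ ρ^± ≤ 1/2.

Set w = (bk/n)^{1/2}/32, and consider the mixtures Q^± = (1 − w^±)Q_0 + w^±A^± with

$$w^\pm=\begin{cases}w,&\text{if }\rho\ge b/8,\\[2pt] \dfrac{wb}{8(\rho^\pm-\rho)},&\text{if }\rho<b/8.\end{cases}$$

In both cases, wb/4 ≤ w^± ≤ w. In the second case, Q^+ and Q^− agree on (+,−) and on (−,+). Thus, every outcome on which they differ has probability at least b/16 under both, and the difference is at most 2w. We obtain

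$$D^2(Q^+,Q^-)\le 256w^2/b=k/(4n).$$

Lemma 1 applies with L = 2 and u = wb²/8, and gives R_n ≥ wb²/64. □

### 4.2 Binary relevance and marginal dependence

By a *BR learner* we mean any learner whose i-th output uses only the observed pairs (X, Y_i). Its base learner is unrestricted.

**Proposition 1** *For every copula C and all n ≥ d ≥ 2, every BR learner has worst-case expected regret at least c(d/n)^{1/2} on 𝒫(C, a, 𝓗_d), where c > 0 depends only on m and a. If a ≤ 2^{−m−3}/m and d ≥ 2^{m+1}, this remains true on the subfamily in which the labels are marginally independent.*

The proof is in the Appendix. Our upper bounds hold on the entire model, including this subfamily. The improvement over BR therefore does not require marginal dependence.

Conversely, similarity of the structural parts does not improve the exponent by itself. Suppose that Q_0 has full support, as it does under conditional independence. Mix the point 0 with the points ±(b,…,b), using weight w. Then D² = O(w²), and Lemma 1 gives a lower bound of order (d/n)^{1/2}, with a constant depending on C. All distributions used in this bound satisfy θ_1 = ⋯ = θ_m.

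## 5 Copulas and algorithms attaining the limits

In this section, 𝓗 is any class of finite VC dimension v ≥ 1.

### 5.1 Above the threshold

**Theorem 3** *If m ≥ 3 and 1/m < a < 1/2, there is a copula C, depending only on m and a, such that*

$$R_n(C,a,\mathcal H)\le\frac{m}{a-1/m}\cdot\frac{v}{n+1}.$$

*Proof* Let Z_1 = ⋯ = Z_m and λ = 2(a − 1/m). Draw a set S of labels as follows. With probability λ, it is a uniformly random singleton. Otherwise, it is a uniformly random set of size m − 2. Each label belongs to S with probability

$$b_0=1-\frac2m-\frac{\lambda(m-3)}{m}\ \ge\ b.$$

Draw V_j uniformly from (0,b_0) if j ∈ S, and from (b_0,1) otherwise. Each V_j is then uniform on (0,1), so U_j = −Z_jV_j defines a copula.

Let E_i be the event that Y_i differs from all other labels. By (1), at least two labels keep their value Z_j, and one of them is not label i. Hence, on E_i, label i has been overwritten and Y_i = h_i^*(X). Considering only the case S = {i}, we also find

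$$P(E_i\mid x)\ge\frac{\lambda}{2m}|\theta_i(x)|.\tag{3}$$

The examples satisfying E_i form a noise-free sample from the law of X given E_i. From N noise-free examples, the one-inclusion algorithm achieves expected error at most v/(N+1) (Haussler et al. 1994). We let ĥ_i be its output.

Put p = P(E_i). If p = 0, then (3) shows that r_i vanishes. Otherwise, N is binomial with parameters n and p, and p E[1/(N+1)] ≤ 1/(n+1). By (3),

$$\mathbb E\,r_i(\hat h_i)\le\frac{2m}{\lambda}\,p\,\mathbb E\frac{v}{N+1}\le\frac{2m}{\lambda}\cdot\frac{v}{n+1}.\qquad\square$$

For Example 1, the same argument gives the bound 2v/(n+1), which settles the boundary a = 1/m for three labels.

### 5.2 Below the threshold

For small a, a learner can no longer rely on a fixed pattern to reveal a Bayes label. We instead compare two candidate predictions σ and τ by a test designed for that pair.

Call a binary linear code 𝒞 ⊆ 𝔽_2^m *admissible* if 𝒞 ⊆ 𝒞^⊥ and every nonzero word of 𝒞^⊥ has weight at least three. Its *code copula* is obtained by drawing W uniformly from 𝒞, setting Z_j = (−1)^{W_j}, and taking the V_j independent. This copula has a bounded density and does not depend on a.

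If the minimum distance of 𝒞^⊥ exceeds t, then any t labels are conditionally independent. The simplex code of length seven is admissible and gives pairwise independence. Self-dual Reed–Muller codes give admissible examples for arbitrarily large t (MacWilliams and Sloane 1977).

**Lemma 2** *Consider the copula of an admissible code. Fix a label i and put γ = a^m. There are functions φ_{στ}: {±1}^m → {−m,…,m}, indexed by σ, τ ∈ {±1}^m and satisfying φ_{τσ} = −φ_{στ}, and a relation ▷, such that:*

- *(a) For all σ, τ and θ ∈ O_σ, we have E_θ φ_{στ} ≥ γ Q_θ(φ_{στ} ≠ 0).*
- *(b) If σ ▷ τ and θ ∈ O_σ, then E_θ φ_{στ} ≥ γ|θ_i|.*
- *(c) If σ_i ≠ τ_i, then σ ▷ τ or τ ▷ σ.*

Informally, σ ▷ τ means that if σ is correct, evidence against τ arrives in proportion to the regret of τ on label i. Property (c) guarantees this in at least one direction.

*Proof* If σ_i = τ_i, set φ_{στ} = 0 and leave the pair unrelated. Otherwise, let I = {j : σ_j ≠ τ_j}. All choices below are made once for the unordered pair {σ,τ}.

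*Case 1: some word of 𝒞^⊥ has a support J with i ∈ J ⊆ I.* Choose J as small as possible. No nonempty proper subset J′ of J supports a dual word, since otherwise J′ or J∖J′ would be a smaller choice. Thus |J| ≥ 3, the product of the Z_j over J equals one, and their product over any nonempty proper subset of J has mean zero. Define

$$\varphi_{\sigma\tau}(y)=\frac12\Big(\sum_{j\in J}\sigma_jy_j\Big)\Big(1-\prod_{j\in J}y_j\Big).$$

This is antisymmetric because τ = −σ on J.

Let θ ∈ O_σ and T = {j ∈ J : V_j < |θ_j|}. By (1), Y_j = σ_j on T and Y_j = Z_j on J∖T. In particular, φ_{στ}(Y) = 0 if T is empty. Since T is independent of Z,

$$2\,\mathbb E_\theta[\varphi_{\sigma\tau}\mid T]=|T|-\sum_{j\in J}\sigma_j\,\mathbb E_\theta\Big[\prod_{l\in J\setminus\{j\}}Y_l\ \Big|\ T\Big].$$

The j-th summand has absolute value at most one, and it vanishes unless J∖{j} ⊆ T. The right-hand side therefore equals |T| if |T| ≤ |J| − 2. It is at least |J| − 2 ≥ 1 if |T| = |J| − 1, and it is nonnegative if T = J.

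The V_j are independent and |θ_j| ≤ b, so P(T = J) ≤ b P(T ≠ ∅). Consequently,

$$\mathbb E_\theta\varphi_{\sigma\tau}\ge\frac{1-b}{2}\,P(T\ne\emptyset)=a\,P(T\ne\emptyset).$$

The last probability is at least Q_θ(φ_{στ} ≠ 0) and at least |θ_i|. The same argument applies with σ and τ exchanged. We declare both σ ▷ τ and τ ▷ σ.

*Case 2: there is no such dual word.* Since 𝒞 ⊆ 𝒞^⊥, there is no such word in 𝒞 either. Thus, two possible values of Z that agree outside I also agree at i.

Among the possible values of Z, choose z to maximize the number of indices j ∉ I with z_j ≠ σ_j. Recall that σ = τ outside I. Exchanging their names if necessary, assume z_i = τ_i, and define

$$\varphi_{\sigma\tau}(y)=[\![\,y_i=\sigma_i\text{ and }y_j=z_j\text{ for all }j\notin I\,]\!]=-\varphi_{\tau\sigma}(y).$$

Let θ ∈ O_σ ∪ O_τ. Every change from Z to Y outside I reduces the number of disagreements with σ there. By the maximality of z, the event that Y = z outside I forces Z = z outside I, and hence Z_i = τ_i. The test is therefore nonzero only if label i has been overwritten by σ_i.

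For θ ∈ O_τ, this has probability zero, so (a) holds for the pair (τ,σ). For θ ∈ O_σ,

$$\mathbb E_\theta\varphi_{\sigma\tau}=Q_\theta(\varphi_{\sigma\tau}\ne0)\ge P(Z=z)\,|\theta_i|\prod_{j\notin I}(1-|\theta_j|)\ge a^m|\theta_i|.$$

We declare σ ▷ τ only. □

**Theorem 4** *Let C be the copula of an admissible code of length m, and let a ∈ (0,1/2). For all n ≥ v,*

$$R_n(C,a,\mathcal H)\le c'\Big(\frac{v\log(en/v)}{n}\Big)^{2/3},$$

*where c′ depends only on m and a.*

The learner and its analysis are given in the Appendix. In outline, let ε be of order v log(en/v)/n. The learner first discards the classifiers that lose a test. From the survivors it selects O(1/ℓ) classifiers whose predictions include the Bayes prediction outside a region of probability O(ℓ). Lemma 2 resolves the choice among these predictions at total cost O(ε/ℓ). Empirical risk minimization handles the remaining region at cost O(√(εℓ)). The two costs balance at ℓ = ε^{1/3}.

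**Corollary 1** *For every m ≥ 7, there is one copula for which the bound of Theorem 4 holds for every a ∈ (0,1/2), with c′ depending only on a.*

*Proof* Assign a nonzero vector c_j ∈ 𝔽_2³ to each label, using all seven such vectors. Draw ω uniformly from 𝔽_2³, put Z_j = (−1)^{⟨c_j,ω⟩}, and take the V_j independent. To learn label i, select six further labels so that the seven vectors are distinct. These labels have the copula of the simplex code. Apply Theorem 4 to them, noting that r_i is at most seven times their average regret. □

The learner can also be protected against a wrong choice of copula. Train BR and the learners for all assignments (c_1,…,c_m) on one half of the data, and select among them by Hamming loss on the other half. There are at most 7^m + 1 candidates, so by Hoeffding's inequality the selection adds O((m/n)^{1/2}) to the expected regret, independently of v.

### 5.3 Other approaches to faster learning

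That dependent errors can improve the estimation of marginal models has been known since Zellner (1962). Chen et al. (2006) establish such gains in copula models, and Peng and Schick (2009) in bivariate models with parametric marginals. These results concern asymptotic variances at the usual root-n rate. In MLC, Liu (2019) develops a copula-based estimator, and Wu and Zhu (2020) study generalization bounds for the Hamming and subset 0/1 losses. We are not aware of published results that determine the best exponent over all copulas.

In binary classification, fast rates usually come from margin conditions (Massart and Nédélec 2006), or from a change of the problem, such as allowing abstention (Bousquet and Zhivotovskiy 2021). They can also come from auxiliary information available during training (Vapnik and Vashist 2009; Xia and Wainwright 2024). In our setting, the auxiliary variables are the other labels, each of which is noisy and must itself be learned.

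Several of our tools have earlier sources. Estimation by pairwise tests goes back to Le Cam and Birgé (see Birgé 2006). One-sided evidence is the subject of learning from positive examples (Denis 1998). Reducing a problem to a short list of candidate predictions is used in multiclass learning (Brukhim et al. 2022).

## 6 Conclusions

Conditional dependence does not affect the risk minimizer of the Hamming loss, but it can affect the rate at which that minimizer is learned. For a known global copula, linear Bayes classifiers and m ≥ 7 labels with probabilities in [a, 1−a], the best exponent is 2/3 for 0 < a < 1/m and 1 for a > 1/m. BR has exponent 1/2 throughout. A procedure that fixes the marginals label by label before using the copula inherits this slower rate.

These results describe the largest possible benefit. The constructions rely on label combinations that are impossible at θ = 0, and Sect. 4.2 shows that a fixed copula needs such combinations to improve the exponent. The constants are not optimized, and the learners are not claimed to be computationally efficient. The logarithmic factor in Theorem 4 remains open, as do the two parameter ranges excluded in the introduction.

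## Appendix

**Lemma 1** *Let k = ⌊d/2⌋ ≥ 1 and L ≥ 2. If Λ and Λ′ are supported in O_σ and O_τ with σ_i ≠ τ_i and satisfy (2), then R_n(C, a, 𝓗_d) ≥ u/(4m).*

*Proof* Take kLM points on the moment curve t ↦ (t, t², …, t^d), and let X be uniform on them. Divide the points, in order, into k groups, each consisting of L blocks of M points.

We define a prior on problems. In each group g, choose one special block s_g uniformly and independently. Then draw θ(x) independently at every point, from Λ′ in the special blocks and from Λ elsewhere. A Bayes classifier predicts τ on the special blocks and σ elsewhere. Each of its components changes sign at most 2k ≤ d times along the curve, so it is the sign of a polynomial of degree at most d. Every resulting problem therefore belongs to 𝒫(C, a, 𝓗_d).

Compare this with the experiment in which a fresh θ is drawn for each of the n training instances and for the test instance. The two experiments can be coupled to agree whenever these n + 1 instances are distinct. This event has probability tending to one as M → ∞. It thus suffices to prove the bound in the second experiment, for every M.

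There, given s = (s_1,…,s_k), the training examples are independent with a law P_s. Their labels follow Q_{Λ′} on the special blocks and Q_Λ elsewhere. Changing one s_g changes two blocks. For such a pair s, s′, condition (2) gives

$$D^2(P_s^n,P_{s'}^n)\le\frac{2n}{kL}D^2(Q_\Lambda,Q_{\Lambda'})\le\frac14.$$

The total variation distance is hence at most 1/2.

Fix a learner, a group g, a block j in that group, and the special blocks of all other groups. Let e(l) be the probability that the learner predicts σ_i for label i at a random point of block j when s_g = l. Then e(j) + 1 − e(l) ≥ 1/2 for every l ≠ j. Averaged over s_g, the regret on label i at a random point of this block is at least

$$\frac1L\Big((L-1)u\,e(j)+u\sum_{l\ne j}\big(1-e(l)\big)\Big)\ge\frac{(L-1)u}{2L}\ge\frac u4.$$

Averaging over the other special blocks and the test block, and dividing by m, proves the lemma. □

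**Proposition 1** *For every copula and n ≥ d ≥ 2, every BR learner has worst-case expected regret at least c(d/n)^{1/2} on 𝒫(C, a, 𝓗_d). If a ≤ 2^{−m−3}/m and d ≥ 2^{m+1}, this holds even for marginally independent labels.*

*Proof* For the first claim, set θ_j = 0 for j > 1 and apply the one-label case of Theorem 2 to the first label.

For the second claim, put k = ⌊d/4⌋, λ = 2^{−m−1} and w = b(k/(8n))^{1/2}. Choose a shattered set consisting of k pairs of points and 2^m further points x_σ, indexed by σ ∈ {±1}^m.

Give each paired point probability λ/(2k). For s ∈ {±1}^k, assign the vectors (s_g w,0,…,0) and (−s_g w,0,…,0) to the two points of pair g. The paired points contribute λQ̄ to the marginal law of Y, where the distribution Q̄ does not depend on s.

Put θ(x_σ) = bσ, and let A be the matrix with columns Q_{bσ}. Since Q_{bσ}(σ) ≥ 1 − ma, the ℓ_1 operator norm of A − I is at most 2ma ≤ 1/2. Let ν be the uniform probability vector minus λQ̄. Its entries are at least λ and sum to 1 − λ. By the Neumann series, π = A^{−1}ν satisfies

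$$\|\pi-\nu\|_1\le\frac{2ma}{1-2ma}\le4ma\le\lambda.$$

Hence π is nonnegative. Its entries sum to 1 − λ, because the columns of A sum to one. Give x_σ probability π_σ. For every s, the marginal law of Y is now uniform on {±1}^m, so the labels are marginally independent.

Changing one sign s_g changes the law of (X,Y_1) by at most 2λw²/k in squared Hellinger distance. The laws of the corresponding samples are therefore within total variation 1/2. For uniformly random s, a BR learner thus misses the first Bayes label at each paired point with probability at least 1/4. Its average regret is at least λw/(4m). □

**Theorem 4** *For the copula C of an admissible code, a ∈ (0,1/2) and n ≥ v, we have R_n(C, a, 𝓗) ≤ c′(v log(en/v)/n)^{2/3}, where c′ depends only on m and a.*

*Proof* Split the data into two samples of size N = ⌊n/2⌋, and put

$$\varepsilon=\frac{v\log(eN/v)}{N},\qquad \ell=\varepsilon^{1/3}.$$

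We may assume N ≥ v and ε < 1, since otherwise the claim follows by enlarging c′. All constants below depend only on m and a. Hats denote empirical averages. We fix a label i and construct ĥ_i with E r_i(ĥ_i) = O(ε^{2/3}).

*A deviation bound.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1). For a class of events with growth function Π, put κ = (log Π(2N) + log(8/δ))/N. With probability at least 1 − δ, every event in the class satisfies

$$P-\hat P\le2\sqrt{\kappa P}\quad\text{and}\quad\hat P-P\le2\sqrt{\kappa\hat P},$$

and hence |P − P̂| ≤ 2√(κP) + 4κ.

Consider functions of the form f(x,y) = F(h_1(x),…,h_t(x),x,y), where F is fixed and takes values in {−m,…,m}, and h_1,…,h_t range over 𝓗. By Sauer's lemma, each of the 2m classes of nonzero level sets has Π(2N) ≤ (2eN/v)^{tv}. With δ = v/N ≤ ε, we have κ ≤ 5tε. Summing over the levels shows that, with probability at least 1 − 2mε, all these functions satisfy

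$$|\mathbb Ef-\hat{\mathbb E}f|\le K\Big(\sqrt{t\varepsilon\,P(f\ne0)}+t\varepsilon\Big),\qquad K=40m^2.\tag{4}$$

We apply (4) three times and work on the event that all three applications succeed. Since r_i ≤ 1, the complementary event contributes at most 6mε to the expected regret.

*Step 1: discarding classifiers.* Take the tests of Lemma 2 for label i. For h, g ∈ 𝓗^m, put

$$f_{h,g}(x,y)=\varphi_{h(x)g(x)}(y).$$

We have θ(x) ∈ O_{h^*(x)}. Lemma 2(a) therefore gives E[f_{h^*,g} | x] ≥ 0 for every x, and P(f_{h^*,g} ≠ 0) ≤ E f_{h^*,g}/γ. Apply (4) to the first sample with t = 2m. By the inequality of arithmetic and geometric means, for all g,

$$|\mathbb Ef_{h^*,g}-\hat{\mathbb E}f_{h^*,g}|\le\tfrac12\mathbb Ef_{h^*,g}+K_1\varepsilon,\tag{5}$$

where K_1 = mK²/γ + 2mK. The learner retains the set

$$\mathcal G=\{g\in\mathcal H^m:\ \hat{\mathbb E}f_{h,g}\le K_1\varepsilon\text{ for all }h\in\mathcal H^m\},$$

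and predicts arbitrarily if this set is empty.

By antisymmetry and (5), Ê f_{h,h^*} = −Ê f_{h^*,h} ≤ K_1ε for every h. Hence h^* ∈ 𝒢. Taking h = h^* in the definition of 𝒢 and using (5) again, we obtain

$$\mathbb Ef_{h^*,g}\le4K_1\varepsilon\qquad\text{for all }g\in\mathcal G.\tag{6}$$

*Step 2: building a list.* The learner selects g^1, g^2, … from 𝒢. Let 𝓛(x) be the set of their predictions at x, which is initially empty. As long as some g ∈ 𝒢 satisfies P̂(g(X) ∉ 𝓛(X)) > ℓ on the first sample, one such g is selected.

Each selection increases Ê|𝓛(X)| by more than ℓ. Since |𝓛(x)| ≤ 2^m, the number k of selections satisfies 1 ≤ k ≤ k_0 = ⌊2^m/ℓ⌋.

Padding the list with repetitions, we see that each event {g(X) ∉ 𝓛(X)} is a fixed Boolean function of t = m(k_0+1) members of 𝓗. Since (4) is uniform over all these members, it applies although the list depends on the sample. We have tε = O(ℓ²). The stopping rule and (4) therefore give a constant K_2 such that

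$$P\big(g(X)\notin\mathcal L(X)\big)\le K_2\ell\qquad\text{for all }g\in\mathcal G.\tag{7}$$

*Step 3: predicting from the list.* Call σ ∈ 𝓛(x) *unchecked* if there is no τ ∈ 𝓛(x) with σ ▷ τ. By Lemma 2(c), all unchecked vectors have the same i-th component. Let p(x) be this component, or +1 if there is no unchecked vector. For g ∈ 𝒢, define

$$p_g(x)=\begin{cases}p(x),&\text{if }g(x)\in\mathcal L(x),\\ g_i(x),&\text{otherwise.}\end{cases}$$

Suppose that p_{h^*}(x) ≠ h_i^*(x). Then h^*(x) belongs to 𝓛(x) and is not unchecked. Hence h^*(x) ▷ g^j(x) for some j ≤ k. By Lemma 2(b) and the nonnegativity of the remaining terms,

$$|\theta_i(x)|\le\frac1\gamma\sum_{j=1}^k\mathbb E[f_{h^*,g^j}\mid x].$$

The right-hand side is nonnegative at all other instances as well. Integrating and applying (6) gives

$$r_i(p_{h^*})\le\frac{4K_1k_0\varepsilon}{\gamma}=O(\varepsilon/\ell).\tag{8}$$

*Step 4: correcting the prediction.* The learner returns a classifier ĥ_i that minimizes the error on label i in the second sample, among all p_g with g ∈ 𝒢.

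Condition on the first sample, which fixes 𝒢, 𝓛 and p. The functions

$$[\![p_g(x)\ne y_i]\!]-[\![p(x)\ne y_i]\!]$$

have the form required in (4), with t = m. By (7), each of them is nonzero with probability at most K_2ℓ. Their empirical and true means therefore differ uniformly by O(√(εℓ) + ε).

Since p_{h^*} is among the candidates, (8) yields

$$r_i(\hat h_i)=O\big(\varepsilon/\ell+\sqrt{\varepsilon\ell}+\varepsilon\big)=O(\varepsilon^{2/3}).$$

Adding the contribution of the failure event and averaging over the labels completes the proof. □
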